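# Prediction-Powered AutoEval Without Splitting the Unlabeled Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reliable autoevaluation certifies that the risk of a model is below a target by combining a few human labels with a pool of inputs scored by an automated judge. The betting test `R-AutoEval+` cuts this pool into disjoint blocks and spends one block per label. We ask what happens if its wealth is averaged over all ways of cutting the pool, so that every round uses all the unlabeled data. The average has a closed form that does not depend on the block size. It is not an e-process, since its stopped expectation under the null can be arbitrarily large. We prove that it nevertheless obeys Ville's inequality with no correction. This follows from a general theorem on averaging monotone supermartingales across filtrations, which fails completely without monotonicity. The van der Waerden permanent inequality then shows that averaging improves the exponential growth of the wealth. For binary losses with a small margin, the averaged test attains the information-theoretic sample complexity. Every product of bets on disjoint prediction-powered observations is strictly worse in this regime, even with adaptive block sizes.

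## 1 Introduction

### 1.1 Context and Motivation

Suppose that an evaluator holds $N$ unlabeled inputs, all scored by a large language model acting as a judge, and buys human labels one at a time. Prediction-powered inference (`PPI`) uses the labels to remove the bias of the judge [3, 4]. `R-AutoEval` [2] combines this idea with testing by betting [5]. `R-AutoEval+`, due to Park, Zecchin and Simeone [1], also learns how much to rely on the judge.

Both methods obtain independent observations by giving each label its own block of $r$ unlabeled samples. The block size is set from the label budget. A test that stops after a tenth of its budget has therefore ignored nine tenths of the pool. Its outcome also depends on an arbitrary assignment of samples to blocks.

Other treatments of a fixed pool have their own costs. They are valid only asymptotically [6], divide the error probability between two confidence bounds [3, 7], or take the worst case over the unknown mean of the judge, as in union–intersection testing [8].

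This paper asks: **can one average the wealth over all assignments, and monitor the average against the original threshold?**

At a fixed sample size, averaging e-values over permutations is known to be safe [11, 12]. Monitoring is a different matter. Each assignment gives a supermartingale in its own filtration, and combining evidence across filtrations generally requires a correction [10].

We show that no correction is needed here, and we call the resulting test `PoolEval`. The closest earlier result is the SymPol inequality of Ming, Ramdas, Shen, Wang and Waudby-Smith [9]. From it we take the idea of exploiting the monotonicity of the event that a threshold has not yet been crossed.

### 1.2 Overview of the Main Results

The labeled data are i.i.d. pairs $V_i=(\ell_i,Z_i)\in[0,1]^2$ with law $P$. Here $\ell_i$ is the loss computed from the human label, and $Z_i$ is the loss computed from the judge's label. The pool $\tilde Z_1,\dots,\tilde Z_N$ is an independent i.i.d. sample from the marginal $P_Z$. The risk is $R=\mathbb E[\ell_i]$ and the target is $\alpha\in(0,1)$.

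A test sees the whole pool and certifies the model after $\tau$ labels, with $\tau=\infty$ if it never does. As in [1], at most $N$ labels are used. The test is *reliable* if

$$\Pr[\tau\le N]\le\delta\quad\text{whenever } R\ge\alpha. \tag{1}$$

When $R<\alpha$, its *sample complexity* is $n_{\min}(\delta)=\mathbb E[\min\{\tau,N\}]$.

**Theorem 1 (Informal).**

1. *`PoolEval` is reliable for every $N$ and $\delta$.*
2. *At every $n$, its expected log-wealth is at least that of `R-AutoEval+` with any block size $r\le N/n$.*
3. *As $\delta\to0$, its sample complexity is at most the bound of [1] for the best feasible block size. Its advantage over any fixed block size is unbounded.*
4. *For binary losses with a small margin, its leading constant is optimal among all reliable tests, and no splitting scheme attains that constant.*

## 2 Preliminaries: `R-AutoEval+` and Splitting Schemes

### 2.1 `R-AutoEval+` as a Mixture

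A bet $\theta=(\lambda,\rho)$ consists of a stake and a reliance factor. It ranges over

$$\Theta=\{(\lambda,\rho):\ 0\le\rho\le1,\ \ 0\le\lambda<1/(1+\rho-\alpha)\}.$$

For a labeled pair $v=(\ell,z)$ and a number $m\in[0,1]$, the payoff is

$$K_\theta(v,m)=1-\lambda(\ell-\rho z+\rho m-\alpha). \tag{2}$$

For fixed $\theta$, the payoff is bounded away from zero, and it is affine and nonincreasing in $m$. If $m$ is the mean of a fresh block, the expected payoff is $1-\lambda(R-\alpha)$.

Let $\bar Z_i$ be the mean of block $i$. With universal-portfolio betting, the wealth of `R-AutoEval+` telescopes to

$$E_n=\int\prod_{i=1}^nK_\theta(V_i,\bar Z_i)\,\Pi(d\theta); \tag{3}$$

see [1, Appendices C.1 and F.1]. The prior $\Pi$ in [1] puts positive weight on each point of a grid $0=\rho_1<\dots<\rho_S=1$, and spreads that weight over all admissible stakes. We allow any prior on $\Theta$.

The growth rate with block size $r$ is $g_r(\theta)=\mathbb E\log K_\theta(V_1,\bar Z_1)$. Write $g_r^\star$ for its supremum over the support of $\Pi$. Given an unlimited supply of blocks, [1, Theorem 3] bounds the sample complexity by $(1+o(1))\log(1/\delta)/g_r^\star$.

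### 2.2 Splitting Schemes

We also compare with a larger class. In round $i$, a *splitting scheme* uses the data consumed in earlier rounds to choose a bet $\theta_i\in\Theta$ and a block size $r_i\ge0$, with $\rho_i=0$ if $r_i=0$. It takes the next $r_i$ unused pool samples and multiplies its wealth by $K_{\theta_i}(V_i,\bar Z_i)$. The wealth starts at $1$, and the scheme certifies when it reaches $1/\delta$.

The payoff is affine in $(\lambda,\lambda\rho)$, and $\Theta$ is convex in these coordinates. Hence a convex combination of payoffs is again a payoff. It follows that `R-AutoEval`, `R-AutoEval+` and the labeled-only test `R-Eval` are splitting schemes, whatever their betting strategies.

## 3 `PoolEval`: Reuse with Reliability and Efficiency Guarantees

This section constructs the test, establishes its reliability, and analyzes its sample complexity. All proofs are in Appendix C.

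### 3.1 Averaging over Assignments

Let $\mathbb E_\pi$ denote the average over all permutations $\pi$ of $\{1,\dots,N\}$. For $n\le N$, define

$$\bar W_n(\theta)=\mathbb E_\pi\prod_{i=1}^nK_\theta(V_i,\tilde Z_{\pi(i)}),\qquad \bar E_n=\int\bar W_n(\theta)\,\Pi(d\theta). \tag{4}$$

`PoolEval` certifies at $\tau=\min\{n\le N:\bar E_n\ge1/\delta\}$.

Definition (4) uses blocks of size one, but the next lemma shows that this choice is immaterial. Let $e_k$ be the elementary symmetric polynomial of degree $k$, and put

$$U_k=e_k(1-\tilde Z_1,\dots,1-\tilde Z_N)\Big/\binom Nk.$$

**Lemma 1 (Block sizes average out).** *Fix block sizes $r_1,\dots,r_n\ge1$ with sum at most $N$. The average of (3) over all permutations of the pool equals $\bar E_n$. Consequently, $\mathbb E\log\bar E_n\ge\mathbb E\log E_n$. Moreover, with $b_i=K_\theta(V_i,1)$,*

$$\bar W_n(\theta)=\sum_{k=0}^n(\lambda\rho)^k\,U_k\,e_{n-k}(b_1,\dots,b_n). \tag{5}$$

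Thus one process matches, at every $n$, the expected log-wealth of `R-AutoEval+` configured for a budget of exactly $n$ labels. Formula (5) evaluates it without enumerating permutations (Appendix B).

### 3.2 Reliability Guarantees

Reliability is a consequence of the following general statement.

**Theorem 2 (Ville's inequality for monotone averages).** *Let $\tilde Z_1,\dots,\tilde Z_N$ be independent real random variables, independent of a random sequence $V_1,V_2,\dots$. For each $a$ in a probability space $(\mathcal A,\omega)$, fix index sets*

$$\emptyset=J_0^a\subseteq J_1^a\subseteq\cdots\subseteq\{1,\dots,N\}.$$

*Let $M_n^a\ge0$ be a function of $V_1,\dots,V_n$ and $(\tilde Z_j)_{j\in J_n^a}$, jointly measurable with $a$, and let $M_0^a=1$. Assume that:*

- *(A1) $M^a$ is a supermartingale in its own filtration $\mathcal F_n^a=\sigma(V_1,\dots,V_n,(\tilde Z_j)_{j\in J_n^a})$;*
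- *(A2) $M_n^a$ is nonincreasing in every $\tilde Z_j$.*

*Then, for every $\delta\in(0,1)$,*

$$\Pr\Big[\exists n:\ \int M_n^a\,\omega(da)\ge1/\delta\Big]\le\delta.$$

Take $a=(\theta,\pi)$, and let $M_n^a$ be the product in (4). When $R\ge\alpha$, both assumptions follow from (2). Hence **`PoolEval` satisfies (1) for every prior**. The same argument allows the bet in each round to be any function of the earlier *labeled* data.

For independent e-values, the SymPol inequality [9, Theorem 3.3] is a special case. There the sequence $V_i$ is absent, the $\tilde Z_j$ are the negated e-values, and $M_n^\pi$ is the product of the first $n$ e-values in the order $\pi$.

The next result shows that optional stopping cannot be applied to the average, and that (A2) cannot be dropped.

**Proposition 1 (Limits of averaging).** *Let $\ell_i=Z_i$ be a fair bit, so that $R=1/2$, and let $\alpha=1/2$.*

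*(a) Suppose that $\Pi$ dominates $c_0>0$ times Lebesgue measure on the segment $\{\rho=1,\ 0\le\lambda\le1/2\}$. For even $N$, there is a time $\nu\le N$, determined by the pool, such that*

$$\mathbb E[\bar E_\nu]\ge(c_0/32)\log N-O(1).$$

*(b) Along a sequence $N\to\infty$, there are splitting schemes with $r_i=\rho_i=1$ and $\lambda_i\in\{0,1/2\}$ whose permutation-averaged wealth $\bar M_n$ satisfies $\max_{n\le N}\bar M_n\to\infty$ in probability.*

The pool is known at the outset, so $\nu$ is a stopping time. By (a), no multiple of an e-process, with a constant independent of $N$, dominates $\bar E_n$. By (b), averaging a legitimate but non-monotone strategy can push the probability of false certification to one, for any fixed $\delta$.

### 3.3 Sample Efficiency Guarantees

#### 3.3.1 A bound on every data set

Write $\hat P_N$ for the empirical law of the pool. For a law $\mu$ on $[0,1]$, write $m_\mu$ for its mean.

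**Theorem 3 (Pathwise efficiency).** *For every data set, every $n\le N$ and every $\theta\in\Theta$,*

$$\log\bar W_n(\theta)\ \ge\ \inf_\mu\Big\{\sum_{i=1}^n\log K_\theta(V_i,m_\mu)+N\,\mathrm{KL}(\hat P_N\|\mu)\Big\}. \tag{6}$$

*In particular,*

$$\bar W_n(\theta)\ \ge\ \inf_{m\in[0,1]}\Big\{\prod_{i=1}^nK_\theta(V_i,m)\cdot\sup_t\prod_{j=1}^N\big(1-t(\tilde Z_j-m)\big)\Big\}, \tag{7}$$

*where $t$ ranges over the stakes for which $1-t(z-m)\ge0$ for all $z\in[0,1]$.*

There is no remainder term. The right side of (7) is a union–intersection statistic of the kind used in [8], except that its bet on the pool is chosen in hindsight. Consider a union–intersection test that uses the constant bet $\theta$ on the labels and any mixture of constant bets on the pool. By (7), `PoolEval` with the same $\theta$ stops no later on any data set.

#### 3.3.2 Sample complexity of `PoolEval`

Put $L=\log(1/\delta)$. To keep both data sources relevant as $\delta\to0$, let $N=\lfloor\kappa L\rfloor$ for a fixed $\kappa>0$. Define

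$$G_\theta(m)=\mathbb E\log K_\theta(V_1,m),\qquad \Phi_\theta(x)=\inf_\mu\{xG_\theta(m_\mu)+\kappa\,\mathrm{KL}(P_Z\|\mu)\}.$$

Let $x^\star$ be the infimum of the $x\in(0,\kappa)$ such that $\Phi_\theta(x)>1$ for some $\theta\in\Theta$ in the support of $\Pi$. Set $x^\star=\kappa$ if there is no such $x$.

**Theorem 4 (Sample complexity of `PoolEval`).** *For every $P$ and every prior,*

$$\limsup_{\delta\to0}\frac{n_{\min}(\delta)}{L}\le x^\star.$$

*Moreover, $x^\star\le1/g_r^\star$ for every integer $r\ge1$ with $r<\kappa g_r^\star$.*

The condition on $r$ says that the pool lasts for the $L/g_r^\star$ rounds required by the bound of [1].

#### 3.3.3 Optimality

For binary data, write $\mathrm{kl}$ for the Bernoulli divergence and define

$$I(x)=\min_{Q:\ \mathbb E_Q[\ell]\ge\alpha}\{x\,\mathrm{KL}(P\|Q)+\kappa\,\mathrm{KL}(P_Z\|Q_Z)\}, \tag{8}$$

where $Q$ ranges over laws on $\{0,1\}^2$.

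**Theorem 5 (Averaging is optimal and splitting is not).** *Let $P$ be supported on $\{0,1\}^2$ and give positive mass to all four points. Assume that $\mathrm{Cov}(\ell,Z)>0$ and*

$$0<\alpha-R\le\sigma^2/3,\qquad\text{where }\sigma^2=\mathbb E[\mathrm{Var}(\ell\mid Z)]. \tag{9}$$

*Assume also that $I(\kappa)>1$ and that $\Pi$ has full support in $\Theta$. Then $I(x)=1$ has a unique solution $x_0\in(0,\kappa)$, and, as $\delta\to0$:*

- *(a) `PoolEval` satisfies $n_{\min}(\delta)/L\to x_0$.*
- *(b) Every reliable test based on the pairs $V_i$ and the pool satisfies $\liminf n_{\min}(\delta)/L\ge x_0$.*
- *(c) There is $\varepsilon>0$ such that every splitting scheme satisfies $\liminf n_{\min}(\delta)/L\ge x_0+\varepsilon$, even if it is designed with knowledge of $P$ and $\delta$.*

Universal-portfolio betting is known to be asymptotically optimal for a given family of one-round payoffs [13]. Theorem 5 shows that the product structure itself loses evidence. Averaging the same products recovers all of it, to first order.

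## 4 Worked Examples

**Example 1 (An unbounded gain).** Let the judge be perfect and binary, so that $Z=\ell$, and put $\Delta=\alpha-R>0$. Take $\theta=(1/2,1)$, which is in the support of the prior of [1]. For $0\le u\le1-R$,

$$G_\theta(R+u)=\log\Big(1+\frac{\Delta-u}2\Big)\ge\log\Big(1+\frac\Delta2\Big)-\frac u2-\frac{u^2}4.$$

For $u<0$, the first term alone is a lower bound. Pinsker's inequality gives $\mathrm{KL}(P_Z\|\mu)\ge2u^2$ when $m_\mu=R+u$. Minimizing over $u$, we obtain for $x\le\kappa$

$$\Phi_\theta(x)\ge x\log(1+\Delta/2)-\frac{x^2}{28\kappa}. \tag{10}$$

Since $\log(1+\Delta/2)\ge0.4\Delta$, it follows that $x^\star\le3/\Delta$ whenever $\kappa\ge4/\Delta^2$.

In contrast, $n$ rounds with block size $r$ reveal only $(1+r)n$ Bernoulli variables. The change of measure in Appendix C.6.2, together with $\mathrm{kl}(R,\alpha)\le\Delta^2/(\alpha(1-\alpha))$, then gives

$$\liminf_{\delta\to0}\frac{n_{\min}(\delta)}L\ge\min\Big\{\kappa,\frac1{(1+r)\,\mathrm{kl}(R,\alpha)}\Big\}\ge\frac{\alpha(1-\alpha)}{(1+r)\Delta^2}.$$

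For fixed $r$ and $\alpha$, the ratio of the two bounds diverges as $\Delta\to0$.

For a numerical instance, take $R=0.1$, $\alpha=0.12$ and $\kappa=5000$. Then (10) gives $x^\star\le110$. If the label budget exceeds $N/2$, the rule of [1] sets $r=1$, and the constant is at least $250$.

**Example 2 (A noisy judge).** In Example 1 of [1], $R=0.1$, $\alpha=0.12$, and the judge reports the correct binary loss with probability $\gamma$. For $\gamma=0.7$,

$$\sigma^2=\frac{0.07\cdot0.27}{0.34}+\frac{0.03\cdot0.63}{0.66}>0.084,$$

so (9) holds. Also, $I(\kappa)\ge\kappa\,\mathrm{kl}(0.1,0.12)>1$ for $\kappa\ge600$. With a full-support prior, `PoolEval` is then asymptotically optimal and strictly better than `R-AutoEval+` with any block size and any betting rule.

## 5 Conclusion and Further Discussions

The unlabeled pool does not have to be split. Averaging the wealth of `R-AutoEval+` over assignments keeps its threshold valid and removes the block size from the algorithm. In the regime of Theorem 5, it also closes the gap to the information bound.

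The results have four limitations. (*i*) The pool is fixed in advance and independent of the labeled inputs. (*ii*) Optimality is proved only for binary data under (9), which keeps the best bet inside $\Theta$. (*iii*) The gap in Theorem 5(c) is not quantified and may be small. The large gain in Example 1 is relative to a fixed block size. (*iv*) Lemma 1 compares expected log-wealth, which does not imply higher power at every $\delta$, and we report no experiments.

It remains open whether the fully averaged wealth obeys Ville's inequality when the pool grows during the test.

## References

[1] S. Park, M. Zecchin, O. Simeone. Adaptive prediction-powered AutoEval with reliability and efficiency guarantees. NeurIPS, 2025. arXiv:2505.18659.

[2] B.-S. Einbinder, L. Ringel, Y. Romano. Semi-supervised risk control via prediction-powered inference. Preprint, 2024.

[3] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.

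[4] A. Angelopoulos, J. Duchi, T. Zrnic. PPI++: Efficient prediction-powered inference. Preprint, 2023.

[5] I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

[6] V. Kilian, S. Cortinovis, F. Caron. Anytime-valid, Bayes-assisted, prediction-powered inference. NeurIPS, 2025. arXiv:2505.18000.

[7] Z. Zhou, Z. Ye, Z. Chen, B. Li, F. Liu. CELEUS: Certifiable and efficient LLM evaluation via e-processes. arXiv:2606.20820.

[8] J. Spertus, M. Sridhar, P. Stark. Sequential stratified inference for the mean. Preprint, 2024.

[9] J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329.

[10] Y. J. Choe, A. Ramdas. Combining evidence across filtrations. arXiv:2402.09698.

[11] D. de Roos, B. Chugg, P. Grünwald, A. Ramdas. Rao-Blackwellized e-variables. arXiv:2512.16759.

[12] A. Ramdas, T. Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. *Statistical Science*, 2026.

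[13] I. Waudby-Smith, R. Sandoval, M. Jordan. Universal log-optimality for general classes of e-processes and sequential hypothesis tests. Preprint, 2025.

[14] C. Newman, A. Wright. Associated random variables and martingale inequalities. *Z. Wahrsch. Verw. Gebiete*, 1982.

[15] Y. Tenzer, E. Tolochinsky, Y. Romano. Semi-supervised hypothesis testing by betting on predictions. arXiv:2605.28533.

[16] D. Zhou, J. Xie, Y. Liu. Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416.

[17] J. Esary, F. Proschan, D. Walkup. Association of random variables, with applications. *Ann. Math. Statist.*, 1967.

[18] J. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.

[19] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.*, 2008.

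## A Further Related Work

**Maximal inequalities.** Inequalities that replace the martingale property by a monotone dependence condition go back to the demimartingales of Newman and Wright [14]. Ming et al. [9] brought them to e-values in order to choose a bet in hindsight at a fixed sample size. They also cover some dependent e-values, which Theorem 2 does not. Theorem 2 covers arbitrary monotone supermartingales, together with a side stream on which no monotonicity is imposed.

**Combining filtrations.** The adjusters of [10] turn an arbitrary e-process into an e-process in a finer filtration, at a logarithmic cost. Theorem 2 has no such cost, but it yields only a sequential test. Proposition 1(a) shows that this distinction is real.

**Sequential `PPI`.** The `PPI` baseline of [15] also uses fresh unlabeled data in each round. The tests of [16] reuse the pool average, but they sample from the pool itself, so the mean of the judge is known. Here the target is the population risk, and that mean is unknown.

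## B Algorithm and Computational Complexity

For a prior with finitely many atoms, `PoolEval` runs as follows.

1. Compute the statistics $U_k$ from the pool. For each atom $\theta$, initialize the polynomial $F_\theta(y)=1$.
2. On receiving $V_n$, multiply $F_\theta(y)$ by $K_\theta(V_n,1)+\lambda\rho y$.
3. Obtain $\bar W_n(\theta)$ by replacing each power $y^k$ in $F_\theta$ with $U_k$.
4. Certify if $\sum_\theta\Pi(\theta)\bar W_n(\theta)\ge1/\delta$.

With $H$ atoms, $n$ rounds take $O(Nn+Hn^2)$ arithmetic operations. All polynomial coefficients are nonnegative. Discretizing a continuous prior does not affect reliability.

## C Proofs

We use the Gibbs variational inequality: for $\phi\ge0$,

$$\mathbb E_P\log\phi\le\log\mathbb E_Q\phi+\mathrm{KL}(P\|Q). \tag{11}$$

### C.1 Proof of Lemma 1

Since $K_\theta$ is affine in $m$, the factor $K_\theta(V_i,\bar Z_i)$ is the average of $K_\theta(V_i,\tilde Z_j)$ over block $i$. The product in (3) is therefore an average over choices of one position from each block. A uniform permutation maps any such choice to a uniform $n$-tuple of distinct indices, which gives (4).

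Permuting the pool preserves the law of $E_n$. Jensen's inequality then gives the comparison of expected logarithms.

For (5), write $K_\theta(V_i,z)=b_i+\lambda\rho(1-z)$ and expand the product. For any set $A$ of $k$ rounds, $\mathbb E_\pi\prod_{i\in A}(1-\tilde Z_{\pi(i)})=U_k$. ∎

### C.2 Proof of Theorem 2

Harris's inequality, in the form given in [17], states the following. If $f$ is nonincreasing and $h$ is nondecreasing in each of finitely many independent real variables, then $\mathbb E[fh]\le\mathbb E[f]\,\mathbb E[h]$. We apply it with $f\ge0$ and $h$ an indicator.

Let $\bar M_n=\int M_n^a\,\omega(da)$, let $\tau$ be the first $n$ with $\bar M_n\ge1/\delta$, and put $H_n=\mathbf 1\{\tau>n\}$. The indicator $H_n$ is a function of $V_1,\dots,V_n$ and of all the $\tilde Z_j$. By (A2), it is nondecreasing in each $\tilde Z_j$.

Fix $a$ and $n$, and let $\mathcal G=\sigma(\mathcal F_n^a,V_{n+1})$. Given $\mathcal G$, the variables $(\tilde Z_j)_{j\notin J_n^a}$ are independent with their original laws. Integrating them out of $H_n$ leaves a function that does not involve $V_{n+1}$. Hence $\mathbb E[H_n\mid\mathcal G]=\mathbb E[H_n\mid\mathcal F_n^a]$. Harris's inequality in these variables gives

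$$\mathbb E[M_{n+1}^aH_n\mid\mathcal G]\le\mathbb E[M_{n+1}^a\mid\mathcal G]\;\mathbb E[H_n\mid\mathcal F_n^a].$$

Taking expectations and using (A1), we get

$$\mathbb E[M_{n+1}^aH_n]\le\mathbb E\big[M_n^a\,\mathbb E[H_n\mid\mathcal F_n^a]\big]=\mathbb E[M_n^aH_n].$$

Although $\tau$ need not be a stopping time of $\mathcal F^a$, it follows that for every $k$

$$\mathbb E[M^a_{\tau\wedge k}]=1+\sum_{n=0}^{k-1}\mathbb E[(M_{n+1}^a-M_n^a)H_n]\le1.$$

Integrating over $a$ gives $\mathbb E[\bar M_{\tau\wedge k}]\le1$, so $\Pr[\tau\le k]\le\delta$. Let $k\to\infty$. ∎

### C.3 Proof of Proposition 1

Put $Y_j=1-\tilde Z_j$ and $T=\sum_jY_j$. With $\rho=1$, the payoff is $1+\lambda(Y_j-1/2)$. This is the likelihood ratio of a bit with mean $1/2+\lambda/4$ against a fair bit.

The wealth after $n$ rounds is thus the density of a law $Q_n$ under which the first $n$ bits are tilted by the bets and the rest are fair. Averaging over permutations is the same as conditioning on $T$. On $\{T=s\}$, the averaged wealth therefore equals

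$$Q_n(T=s)\big/\Pr[T=s]. \tag{12}$$

**Part (a).** Write $Q_{n,\lambda}$ for the law obtained with the constant stake $\lambda$. Then

$$\frac d{d\lambda}Q_{n,\lambda}(T\ge s)=\frac n4Q_{n,\lambda}(T-Y_1=s-1)\le\frac n2Q_{n,\lambda}(T=s),$$

because $Y_1=1$ with probability at least $1/2$.

Take an integer $j\in[\sqrt N,N/16]$, and set $s=N/2+j$ and $n=16j$. The mean of $T$ is $s-j$ at $\lambda=0$ and $s+j$ at $\lambda=1/2$, and its variance is at most $N/4$. By Chebyshev's inequality, $Q_{n,\lambda}(T\ge s)$ rises from at most $1/4$ to at least $3/4$. Hence

$$\int_0^{1/2}Q_{n,\lambda}(T=s)\,d\lambda\ge\frac1{16j}.$$

Set $\nu=16j$ when $T=N/2+j$ for such a $j$, and $\nu=1$ otherwise. By (12),

$$\mathbb E[\bar E_\nu]\ge c_0\sum_{\sqrt N\le j\le N/16}\frac1{16j}=\frac{c_0}{32}\log N-O(1).$$

**Part (b).** Let $k>16$ be even, and put $N=k^3$, $B=k^2$ and $n_0=N-16B$. The scheme stakes nothing in the first $n_0$ rounds, and records the integer $D=\sum_{j\le n_0}Y_j-n_0/2$. If $|D|\le B$, it stakes $1/2$ in every round after round $n_0+8(D+B)$. All other stakes are zero.

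Fix an integer $d$ with $|d|\le B$, and let $n(d)=n_0+8(d+B)\le N$. Under $Q_{n(d)}$, condition on the first $n_0$ bits, and suppose that $-B\le D\le d$. The last $16B$ bits are then independent. Exactly $8(d-D)$ of them have mean $5/8$, and the others are fair. Their sum has the integer mean $8B+d-D$, and it equals this mean exactly when $T=N/2+d$.

If a sum of independent bits has an integer mean, that mean is a mode [18]. By Chebyshev's inequality, our sum lies within distance less than $4k$ of its mean with probability at least $3/4$. The mode thus has probability at least $1/(16k)$.

Since $\Pr[T=s]\le N^{-1/2}$ for every $s$, (12) gives

$$\bar M_{n(d)}\ge\frac{\sqrt k}{16}\Pr[-B\le D\le d]\qquad\text{on }\{T=N/2+d\}.$$

Fix $C>0$. By the central limit theorem, the probability on the right is bounded away from zero for large $k$, uniformly over $|d|\le C\sqrt N$. Finally, $\Pr[|T-N/2|\le C\sqrt N]\ge1-1/(4C^2)$. Let $k\to\infty$, and then $C\to\infty$. ∎

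### C.4 Proof of Theorem 3

We use the van der Waerden inequality of Egorychev and Falikman, in its capacity form [19]. Every nonnegative $N\times N$ matrix $A$ satisfies

$$\operatorname{per}(A)\ge\frac{N!}{N^N}\inf_{q_1,\dots,q_N>0}\frac{\prod_i\sum_jA_{ij}q_j}{\prod_jq_j}.$$

Take $A_{ij}=K_\theta(V_i,\tilde Z_j)$ for $i\le n$, and $A_{ij}=1$ for $i>n$. Then $\operatorname{per}(A)/N!=\bar W_n(\theta)$.

By homogeneity we may assume $\sum_jq_j=1$. Let $\mu$ put mass $q_j$ at $\tilde Z_j$. Row $i\le n$ contributes $K_\theta(V_i,m_\mu)$, because the payoff is affine in $m$. Every other row contributes $1$. Therefore

$$\log\bar W_n(\theta)\ge\inf_q\Big\{\sum_{i=1}^n\log K_\theta(V_i,m_\mu)+\sum_{j=1}^N\log\frac1{Nq_j}\Big\}.$$

The last sum equals $N\,\mathrm{KL}(\text{uniform}\|q)$. By data processing under the map $j\mapsto\tilde Z_j$, it is at least $N\,\mathrm{KL}(\hat P_N\|\mu)$. This proves (6).

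For (7), apply (11) to the laws $\hat P_N$ and $\mu$ with $\phi(z)=1-t(z-m_\mu)$, whose mean under $\mu$ is one. ∎

### C.5 Proof of Theorem 4

Realize the pools as prefixes of one infinite sample. Fix $x\in(0,\kappa)$ and $\theta$ in the support of $\Pi$ with $\Phi_\theta(x)>1$. If there is no such pair, the first claim is trivial. Put $n=\lceil xL\rceil$, which is at most $N$ for large $L$.

Two limits hold almost surely. First, $\hat P_N\to P_Z$ weakly. Second, $n^{-1}\sum_i\log K_\theta(V_i,m)\to G_\theta(m)$ uniformly in $m$, because the summands are bounded and uniformly Lipschitz in $m$.

Along any sequence $L\to\infty$, near-minimizers in (6) have a weakly convergent subsequence, since $[0,1]$ is compact. The divergence is jointly lower semicontinuous under weak convergence. Hence, almost surely,

$$\liminf_{L\to\infty}L^{-1}\log\bar W_n(\theta)\ge\Phi_\theta(x).$$

Choose $\eta>0$ with $\Phi_\theta(x)-x\eta>1$. There is a neighborhood $O$ of $\theta$ on which $K_{\theta'}\ge e^{-\eta}K_\theta$ pointwise, and $\Pi(O)>0$. Thus, almost surely for all large $L$,

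$$\bar E_n\ge\Pi(O)e^{-n\eta}\,\bar W_n(\theta)>e^L.$$

So $\tau\le n$ eventually. Since $\min\{\tau,N\}/L\le\kappa$, the reverse Fatou lemma gives $\limsup n_{\min}(\delta)/L\le x$. Taking the infimum over $x$ proves the first claim.

For the second claim, condition on $V_1$ and apply (11) to the block, with laws $P_Z^{\otimes r}$ and $\mu^{\otimes r}$. This gives

$$g_r(\theta)\le G_\theta(m_\mu)+r\,\mathrm{KL}(P_Z\|\mu).$$

Hence $\Phi_\theta(x)\ge xg_r(\theta)$ whenever $xr\le\kappa$. Every $x\in(1/g_r^\star,\kappa/r)$ therefore belongs to the set defining $x^\star$. ∎

### C.6 Proof of Theorem 5

We first show that the likelihood ratio against the least favorable null is itself a payoff of the form (2). This gives the upper bound. Both lower bounds then follow by a change of measure to that null.

#### C.6.1 Useful properties

**Lemma 2.** *Under the assumptions of Theorem 5, fix $x\in(0,\kappa]$ and let $Q$ attain (8). Put $p=\mathbb E_P[Z]$ and $m=\mathbb E_Q[Z]$. Then $\mathbb E_Q[\ell]=\alpha$ and $m>p$. Moreover, there is $\theta=(\lambda,\rho)\in\Theta$ with $\lambda,\rho>0$ such that*

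$$dP/dQ=K_\theta(\cdot,m)\qquad\text{and}\qquad\Phi_\theta(x)=I(x).$$

*Proof.* **The form of $Q$.** Problem (8) is convex, and its minimizer has full support. The constraint is active, because the unique unconstrained minimizer $P$ violates it.

Put $v=m(1-m)$, $c=\mathrm{Cov}_Q(\ell,Z)$ and $\beta=\kappa(m-p)/(xv)$. The Lagrange conditions, with multiplier $x\lambda\ge0$, give $dP/dQ=\text{const}-\lambda\ell+\beta Z$. Taking the mean under $Q$ fixes the constant:

$$dP/dQ=1-\lambda(\ell-\alpha)+\beta(Z-m). \tag{13}$$

Multiplying by $Z-m$ and taking the mean under $Q$ gives $p-m=-\lambda c+\beta v$. By the definition of $\beta$, we also have $p-m=-x\beta v/\kappa$. Hence

$$\beta=\lambda\rho,\qquad\text{where }\rho=\frac\kappa{\kappa+x}\cdot\frac cv.$$

Here $|\rho|<1$, since $c/v=\mathbb E_Q[\ell\mid Z=1]-\mathbb E_Q[\ell\mid Z=0]$. Also $\lambda>0$, since otherwise $P=Q$.

**The sign of $\rho$.** Suppose that $\beta\le0$. By (13), $dQ/dP$ is then strictly increasing in $\ell$ and nondecreasing in $Z$. Since $P(\ell=1\mid Z=1)>P(\ell=1\mid Z=0)$, the ratio

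$$Q_Z(z)/P_Z(z)=\mathbb E_P[dQ/dP\mid Z=z]$$

is strictly larger at $z=1$ than at $z=0$. This forces $m>p$, so $\beta>0$, a contradiction. Thus $\beta>0$, $\rho>0$ and $m>p$.

**The size of $\lambda$.** Because $Z$ is binary,

$$\sigma_Q^2:=\min_h\mathbb E_Q(\ell-h(Z))^2=\mathrm{Var}_Q(\ell)-c^2/v.$$

Multiplying (13) by $\ell-\alpha$ and taking the mean under $Q$ gives

$$\alpha-R=\lambda(\mathrm{Var}_Q(\ell)-\rho c)\ge\lambda\sigma_Q^2.$$

Also $dP/dQ<1+\lambda(1+\alpha)$, so $\sigma^2<(1+\lambda(1+\alpha))\sigma_Q^2$. Together with (9), these give $3\lambda<1+\lambda(1+\alpha)$. Hence $\lambda<1/(2-\alpha)$ and $\theta\in\Theta$.

**The value of $\Phi_\theta$.** Any law $\mu$ on $[0,1]$ has $\mu\{1\}\le m_\mu$ and $\mu\{0\}\le1-m_\mu$. Hence $\mathrm{KL}(P_Z\|\mu)\ge\mathrm{kl}(p,m_\mu)$, with equality for Bernoulli $\mu$. So $\Phi_\theta(x)$ is the infimum over $u\in(0,1)$ of

$$\psi(u)=xG_\theta(u)+\kappa\,\mathrm{kl}(p,u).$$

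Since $\mathbb E_P[1/K_\theta(V_1,m)]=1$, we have $\psi'(m)=-x\beta+\kappa(m-p)/v=0$. Substituting $u=e^t/(1+e^t)$ turns $\psi$, up to a constant, into

$$x\,\mathbb E\log\big(K_\theta(V_1,0)+e^tK_\theta(V_1,1)\big)+(\kappa-x)\log(1+e^t)-\kappa pt.$$

This is convex in $t$, because both payoffs are positive and $x\le\kappa$. Therefore $m$ is a global minimizer, and

$$\Phi_\theta(x)=\psi(m)=x\,\mathrm{KL}(P\|Q)+\kappa\,\mathrm{kl}(p,m)=I(x).\qquad∎$$

#### C.6.2 Full proof

The function $I$ is concave, hence continuous on $(0,\infty)$. It is strictly increasing, because $\mathrm{KL}(P\|Q)\ge\mathrm{kl}(R,\alpha)>0$ for every feasible $Q$. It tends to zero as $x\to0$, because some feasible $Q$ with full support has $Q_Z=P_Z$. So $x_0$ exists and is unique.

**Upper bound.** By Lemma 2, each $x\in(x_0,\kappa)$ has $\Phi_\theta(x)>1$ for some $\theta\in\Theta$. Thus $x^\star\le x_0$, and Theorem 4 gives $\limsup n_{\min}(\delta)/L\le x_0$ for `PoolEval`.

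From now on, let $Q$ attain (8) at $x_0$. Put $d_1=\mathrm{KL}(P\|Q)$ and $d_2=\mathrm{KL}(P_Z\|Q_Z)$. Both are positive, and $x_0d_1+\kappa d_2=1$.

**Lower bound for all tests.** Fix $y\in(0,x_0)$, and choose $\zeta>0$ with $yd_1+\kappa d_2<1-\zeta$. Let $\Lambda$ be the likelihood ratio of $P$ against $Q$ for the pool and the first $\lfloor yL\rfloor$ labeled pairs. Reliability under $Q$ gives

$$\Pr\nolimits_P[\tau\le yL]\le e^{(1-\zeta)L}\delta+\Pr\nolimits_P[\log\Lambda>(1-\zeta)L].$$

The first term equals $e^{-\zeta L}$. The second tends to zero by the law of large numbers. This proves (b). Since `PoolEval` is reliable, it also completes (a).

**Lower bound for splitting schemes.** Consider one round with block size $r$ and payoff $K$. Let $\Gamma_r$ be the likelihood ratio of $P$ against $Q$ for the data of that round. Both $K$ and $\Gamma_r$ have mean one under $Q$. By Cauchy–Schwarz,

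$$\mathbb E_P\sqrt{K/\Gamma_r}=\mathbb E_Q\sqrt{K\Gamma_r}\le1, \tag{14}$$

with equality only if $K=\Gamma_r$.

Equality is impossible for every bet in the closure of $\Theta$:

- If $r=0$, then $K$ does not depend on $Z$, whereas $\Gamma_0$ does, by Lemma 2.
- If $r\ge1$, changing $\ell$ from $1$ to $0$ changes $K$ by a constant. It changes $\Gamma_r$ by a positive multiple of $\prod_j(dP_Z/dQ_Z)(\tilde Z_j)$, which is not constant because $m\ne p$.

By compactness, the supremum of (14) over bets is below one for each $r$. This supremum tends to zero as $r\to\infty$, because payoffs are uniformly bounded and $\mathbb E_Q\sqrt{\Gamma_r}$ decays geometrically. So there is $\eta>0$ such that (14) is at most $e^{-\eta}$ for all block sizes and all bets.

Now let $W_n$ be the wealth of any splitting scheme, and let $\Lambda_n$ be the likelihood ratio of the data it consumes in $n$ rounds. Then $e^{n\eta}\sqrt{W_n/\Lambda_n}$ is a nonnegative supermartingale under $P$, starting at one. By Ville's inequality, with probability at least $1-1/L$,

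$$\log W_n\le\log\Lambda_n-2n\eta+2\log L\qquad\text{for all }n\le N.$$

The consumed pool samples form a prefix of length at most $N$. The strong law of large numbers therefore gives $\log\Lambda_n\le nd_1+Nd_2+o(L)$, uniformly over $n\le N$ and over schemes. With probability tending to one, it follows that

$$L^{-1}\log W_n\le\kappa d_2+(n/L)(d_1-2\eta)+o(1)\qquad\text{for all }n\le N.$$

The affine function $y\mapsto\kappa d_2+y(d_1-2\eta)$ equals $1-x_0d_1$ at $y=0$ and $1-2\eta x_0$ at $y=x_0$. Its maximum on $[0,x_0+\varepsilon]$ is thus below one for some $\varepsilon\in(0,\kappa-x_0)$ that does not depend on the scheme. Hence $\Pr_P[\tau\le(x_0+\varepsilon)L]\to0$, which proves (c). ∎
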